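\documentclass[journal]{IEEEtran}

\usepackage{cite,amssymb,amsmath}

\newtheorem{secthm}{Theorem}[section]
\newtheorem{seccor}[secthm]{Corollary}
\newtheorem{seclem}[secthm]{Lemma}
\newtheorem{secdefn}[secthm]{Definition}
\newtheorem{secrem}[secthm]{Remark}
\newtheorem{secprob}[secthm]{Problem}

\newcommand{\bR}{{\mathbb R}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\ii}{{\mathrm i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\def\red{\hfill $\lhd$}

\allowdisplaybreaks[4]

\title{A Sharp Limit on Incremental Output Feedback under Generalized Differential LQG Balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized differential (GD) LQG and $H_\infty$-balancing apply to nonlinear plants with constant input vector fields and linear outputs. They start from two incremental Riccati inequalities, but their closed-loop guarantees refer only to the origin. In this paper, we determine how far these guarantees can be strengthened to a bound on the incremental $L_2$-gain from input and measurement disturbances. Let $\theta$ be the sum of the arctangents of the GD LQG singular values. First, for single-input single-output plants with $\theta<\pi/2$, we show that a static feedback achieves the incremental gain $\sec\theta$. Next, we prove that in the worst case over these plants no causal controller does better, even if it is nonlinear, time-varying, and infinite-dimensional. Finally, we construct a third-order plant with an odd, globally Lipschitz drift that satisfies both inequalities, but for which no causal controller achieves a finite incremental gain. If higher orders are allowed, such a plant can meet the GD $H_\infty$ conditions at any prescribed level $\gamma>1$.
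\end{abstract}

\section{Introduction}
Output feedback design for nonlinear systems becomes more tractable when stabilizability and detectability are formulated incrementally, i.e., for pairs of trajectories~\cite{LS:98,Angeli:02}. For plants with constant input vector fields and linear outputs, Kawano~\cite{Kawano:21} expresses these two properties by generalized differential (GD) Riccati inequalities. On them he builds GD LQG balancing and GD $H_\infty$-balancing, which extend the linear methods of~\cite{JS:83,MG:91}. The inequalities supply an incrementally stabilizing state feedback and an incrementally stable observer. However, the conclusions for the output feedback loop are not incremental. The origin is globally exponentially stable~\cite[Theorem~3.6]{Kawano:21}, and the $L_2$-gain measured from the zero trajectory is at most~$\gamma$~\cite[Theorem~4.2]{Kawano:21}. Neither statement compares the responses to two nearby disturbances.

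The same gap appears in related work. The separation principles in~\cite{MS:14,GPK:26} give exponential convergence to a known trajectory or equilibrium, and~\cite{GPK:26} points out that the closed loop need not be contracting. Barbara \emph{et al.}~\cite{BWM:25} exhibit an observer-based Youla controller that destroys incremental stability under a disturbance. The plant in their example is itself contracting, and their general theory assumes that an incrementally stabilizing base controller is given. These results concern particular controllers. They leave open whether some better controller always turns the two Riccati inequalities into an incremental guarantee. For linear plants it does: the optimal closed-loop gain is at most $\sqrt{1+\pi_1^2}=\sec(\arctan\pi_1)$, where $\pi_1\ge\dots\ge\pi_n$ are the LQG singular values~\cite{GM:89}.

Our first objective is to find what remains of this bound for nonlinear plants. For single-input single-output (SISO) plants, we show that a static feedback achieves the incremental gain
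\begin{align}
\sec\Big(\sum_{i=1}^n\arctan\pi_i\Big) \label{headline}
\end{align}
whenever the sum is less than $\pi/2$. The plant may be unstable, and its drift need not be odd. For several inputs or outputs, we prove the bound with each distinct singular value counted twice. For one linear plant and exact Riccati equations, bounds of this type are known from Hankel-norm and $\nu$-gap approximation~\cite{Glover:84,Vinnicombe:01}. Those constructions use the state matrix, whereas here a single feedback has to work for every drift satisfying the inequalities.

The second and main objective is to show that~\eqref{headline} cannot be improved by any causal controller. For every list of singular values without simple entries, we determine the worst-case optimal incremental gain exactly. We also construct plants for which every controller has infinite incremental gain. Thus, incremental stabilizability and incremental detectability do not imply incremental stabilizability by output feedback, even with constant metrics, linear gains, and a globally Lipschitz drift. This can happen with $\pi_1$ arbitrarily small, and under the hypotheses of~\cite[Theorem~4.2]{Kawano:21} with any $\gamma>1$. Obstructions of the kind used in simultaneous stabilization~\cite{Blondel:94} are not enough for this purpose, because time-varying controllers can overcome them~\cite{KPT:85}. Instead, we make the plant reproduce a prescribed output increment regardless of the control increment.

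Section~\ref{Prob:sec} formulates the problem. The upper bound is the subject of Section~\ref{Up:sec}, and the lower bounds are that of Section~\ref{Low:sec}. Section~\ref{Ex:sec} gives an elementary example, and Section~\ref{Con:sec} lists what is left open. The proofs are collected in the Appendices.

{\it Notation}:
We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $|x|_S^2:=x^\top Sx$. The relations $\prec$ and $\preceq$ refer to the semidefinite order. The space $L_{2e}$ consists of the locally square integrable signals on $[0,\infty)$, and $\|\cdot\|_T$ and $\langle\cdot,\cdot\rangle_T$ are the norm and inner product of $L_2[0,T]$. The Jacobian matrix of $f$ is $\partial f$, the $j$th unit vector is $e_j$, and $\otimes$ is the Kronecker product. Without a subscript, $\pi$ has its usual meaning.

\section{Problem Formulation}\label{Prob:sec}
\subsection{Generalized Differential Riccati Inequalities}
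We study the plant
\begin{align}
\left\{\begin{array}{l}
\dot x=f(x)+B(u+w_u),\\
y=Cx+w_y,
\end{array}\right.\label{sys}
\end{align}
with state $x(t)\in\bR^n$, control $u(t)\in\bR^m$, measurement $y(t)\in\bR^p$, and disturbance $w=(w_u,w_y)$. The drift $f$ is of class $C^1$, and $f(0)=0$. Given $P,Q\succ0$, define the affine maps
\begin{align*}
\cR_c(A)&:=PA+A^\top P-PBB^\top P+C^\top C,\\
\cR_f(A)&:=AQ+QA^\top-QC^\top CQ+BB^\top.
\end{align*}
For $\varepsilon\ge0$, the GD control and filter Riccati inequalities of~\cite{Kawano:21} read
\begin{align}
\cR_c(\partial f(x))+\varepsilon P&\preceq0,\quad\forall x\in\bR^n,\label{Ric_c}\\
\cR_f(\partial f(x))+\varepsilon Q&\preceq0,\quad\forall x\in\bR^n.\label{Ric_f}
\end{align}
After a linear change of coordinates, $P=Q=\Pi:=\diag\{\pi_1,\dots,\pi_n\}$ with $\pi_1\ge\dots\ge\pi_n>0$. We call the $\pi_i$ the \emph{GD LQG singular values}. Let $\lambda_1>\dots>\lambda_k$ be the distinct ones, with multiplicities $n_1,\dots,n_k$. Our results are expressed through the angle
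\begin{align}
\Theta:=\sum_{j=1}^k\nu_j\arctan\lambda_j,\label{Theta}
\end{align}
where $\nu_j:=1$ if $m=p=n_j=1$, and $\nu_j:=2$ otherwise. For a SISO plant, $\Theta\le\sum_{i=1}^n\arctan\pi_i$, with equality if no value occurs more than twice.

To cover GD $H_\infty$-balancing, we also use a stronger form of~\eqref{Ric_f}. For $0\le\kappa<\lambda_1^{-2}$, it requires
\begin{align}
\cR_f(\partial f(x))+\varepsilon Q\preceq\kappa Q\big(\cR_c(\partial f(x))+\varepsilon P\big)Q\label{Ric_H}
\end{align}
for all $x\in\bR^n$. Note that \eqref{Ric_c} and~\eqref{Ric_H} imply~\eqref{Ric_f}.

\begin{secrem}\label{rem:Hinf}
Let $\gamma>1$, $\beta:=\sqrt{1-\gamma^{-2}}$, and $\kappa:=1/(\gamma^2-1)$. Put
\begin{align*}
&P_\infty:=\beta^{-2}P,\quad Q_\infty:=Q,\\
&R_\infty(x):=-\beta^{-2}\big(\cR_c(\partial f(x))+\varepsilon P\big).
\end{align*}
By substitution, \eqref{Ric_c}, \eqref{Ric_H}, and $\kappa\lambda_1^2<1$ become hypotheses I)--III) of~\cite[Theorem~4.2]{Kawano:21} for the plant with output matrix $C/\beta$.
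\red
\end{secrem}

\subsection{Incremental Closed-Loop Gain}
A \emph{controller} is any causal map $K:L_{2e}\to L_{2e}$, connected to~\eqref{sys} by $u=K(y)$. It need not be linear, time-invariant, continuous, or finite-dimensional.

\begin{secdefn}
The \emph{incremental gain} $g(K)\in[0,\infty]$ is the infimum of all $g\ge0$ such that
\begin{align*}
\|(u-u',y-y')\|_T\le g\|w-w'\|_T
\end{align*}
for every $T>0$ and every two closed-loop solutions $(x,u,y,w)$ and $(x',u',y',w')$ on $[0,T]$ with $x(0)=x'(0)=0$.
\red
\end{secdefn}

This is the incremental version of the gain whose reciprocal is the usual robust stability margin~\cite{GM:89,DGS:93}. The performance output $z=(u,Cx)$ of~\cite{Kawano:21} differs from $(u,y)$ by $(0,w_y)$. Hence, the incremental gain from $w$ to $z$ differs from $g(K)$ by at most one.

\begin{secprob}
Given the GD LQG singular values of a plant satisfying~\eqref{Ric_c} and~\eqref{Ric_f}, how large can $\inf_Kg(K)$ be?
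\red
\end{secprob}

\section{Static Feedback below the Threshold}\label{Up:sec}
In this section, we turn the two Riccati inequalities into bounds on a rational function. Then, we obtain a static feedback from an extremal property of such functions. We work in coordinates where $P=Q=\Pi$.

\subsection{A Family of Dissipation Inequalities}
For $(v,\zeta)\in\bR^m\times\bR^n$ and $s\ge0$, let $W(s):=(F(s),G(s))\in\bR^{m+p}$, where
\begin{align}
\begin{split}
F(s)&:=v-(1-s^2)B^\top\Pi(\Pi^2+s^2I)^{-1}\zeta,\\
G(s)&:=sC(I+\Pi^2)(\Pi^2+s^2I)^{-1}\zeta.
\end{split}\label{W}
\end{align}
Then $W(1)=(v,C\zeta)$ and $W(\infty)=(v+B^\top\Pi\zeta,0)$. For $s\ne1$, define
\begin{align*}
S_s:=\Pi(\Pi^2+s^2I)^{-1},\quad
J_s(W):=\frac{|W(1)|^2-|W(s)|^2}{1-s^2}.
\end{align*}
Up to scaling, the matrices $S_s$ connect $Q^{-1}$ with $P$. This family is borrowed from the interpolation theory of quadratic norms~\cite{Donoghue:67}.

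\begin{seclem}\label{lem:diss}
Suppose that \eqref{Ric_c} and~\eqref{Ric_f} hold. For two solutions of~\eqref{sys}, let $\zeta:=x-x'$ and $v:=u+w_u-u'-w_u'$. Then, for each $s\ge0$ with $s\ne1$,
\begin{align}
\frac{d}{dt}|\zeta|_{S_s}^2+\varepsilon|\zeta|_{S_s}^2\le J_s(W)\label{diss}
\end{align}
at almost every time.
\red
\end{seclem}

If $\zeta(0)=0$, integrating~\eqref{diss} bounds $\|W(s)\|_T$ from above for $s<1$ and from below for $s>1$. To exploit this, let $\mu_1,\dots,\mu_N>0$, with repetitions allowed, and define
\begin{align*}
\cO&:=\left\{\frac{s\,h(s^2)}{\prod_{l=1}^N(s^2+\mu_l^2)}:\ \deg h<N\right\},\\
\varphi(s)&:=2\sum_{l=1}^N\arctan(\mu_l/s),
\end{align*}
where $h$ is a real polynomial. The next lemma follows from the classical comparison argument for Chebyshev rational functions; see, e.g.,~\cite{BE:95}.

\begin{seclem}\label{lem:cheb}
Suppose that $\varphi(1)<\pi$, $d\in\cO$, and $|d|\le1$ on $[0,1]$. Then,
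\begin{enumerate}
\item if $\varphi(1)<\pi/2$, then $d(1)\le\sin\varphi(1)$;
\item if $d(s^*)\ge1$ for some $s^*>1$, then $d(1)\ge\sin\varphi(1)$.
\red
\end{enumerate}
\end{seclem}

\subsection{An Upper Bound on the Incremental Gain}
For a SISO plant, we apply Lemma~\ref{lem:cheb} to the determinant of two functions of the form~\eqref{W}. Its double poles cancel at each simple singular value, which explains the weights in~\eqref{Theta}. For $\Theta\ge\pi/4$, a winding number argument is needed in addition.

\begin{secthm}\label{thm:up}
For the plant~\eqref{sys}, suppose that
\begin{enumerate}
\renewcommand{\theenumi}{\Roman{enumi}}
\item \eqref{Ric_c} and~\eqref{Ric_f} hold for some $\varepsilon\ge0$ and $P,Q\succ0$;
\item $\Theta<\pi/2$.
\end{enumerate}
Then, there is a matrix $K_0$, depending only on $(B,C,P,Q)$, such that the controller $K:y\mapsto-K_0y$ has the following properties:
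\begin{enumerate}
\item $g(K)\le\sec\Theta$;
\item closed-loop solutions exist on $[0,\infty)$ for all initial states and all $w\in L_{2e}$, and for some $S\succ0$ any two of them satisfy
\begin{align*}
\frac{d}{dt}|x-x'|_S^2+\varepsilon|x-x'|_S^2\le|w-w'|^2.
\end{align*}
\end{enumerate}
If $\nu_j=2$ for all $j$, one can take $K_0=0$.
\red
\end{secthm}

When $\varepsilon>0$, item 2) shows that the closed loop is incrementally exponentially stable (IES) for each disturbance.

\begin{secrem}
Theorem~\ref{thm:up} covers unstable plants. For instance, the linear plant $(H,b,b^\top)$ of Section~\ref{sec:analysis} has simple singular values, and by Lemma~\ref{lem:H} it is unstable as soon as their arctangents sum to more than $\pi/4$. The double integrator lies exactly on the threshold. Its LQG singular values are $\sqrt2\pm1$, so that $\Theta=\pi/2$, and no static linear feedback makes it exponentially stable.
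\red
\end{secrem}

A limiting case of the proof concerns the GD Gramians $X$ and $Y$ of~\cite{KS:15,Kawano:21}. They are the solutions $Q=X$ and $P=Y$ of~\eqref{Ric_c} and~\eqref{Ric_f} with the terms $PBB^\top P$ and $QC^\top CQ$ removed. It gives a nonlinear version of Glover's bound for approximation by a constant~\cite{Glover:84}.

\begin{seccor}\label{cor:glover}
Suppose that a SISO plant has GD Gramians $X,Y\succ0$, and let $\sigma_1,\dots,\sigma_n$ be the square roots of the eigenvalues of $XY$. Then, there is $D_0\in\bR$ such that
\begin{align*}
\|C\zeta-D_0v\|_T\le\sum_{i=1}^n\sigma_i\|v\|_T
\end{align*}
for all $T>0$ and all increments $(v,\zeta)$ as in Lemma~\ref{lem:diss} with $\zeta(0)=0$.
\red
\end{seccor}

\section{Lower Bounds for All Controllers}\label{Low:sec}
In this section, we show that neither the gain nor the threshold in Theorem~\ref{thm:up} can be improved as a function of $\Theta$, whichever controller is used.

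\subsection{The Worst-Case Gain}
Fix $\lambda_1>\dots>\lambda_k>0$, multiplicities $n_1,\dots,n_k$, and $0\le\kappa<\lambda_1^{-2}$. We say that a plant \emph{realizes} these data if it is SISO, its drift is odd, of class $C^\infty$, and globally Lipschitz, and \eqref{Ric_c}, \eqref{Ric_f}, and~\eqref{Ric_H} hold for $P=Q=\Pi$ and some $\varepsilon>0$. The following is our main result.

\begin{secthm}\label{thm:low}
Suppose that $n_j\ge2$ for all $j$, so that $\Theta=2\sum_{j=1}^k\arctan\lambda_j$.
\begin{enumerate}
\item Let $g_0>0$, with $g_0<\sec\Theta$ in case $\Theta<\pi/2$. Then, some plant realizing the data has $g(K)>g_0$ for every controller $K$.
\item If $\Theta>\pi/2$ and $n_j\ge3$ for all $j$, then some plant realizing the data has $g(K)=\infty$ for every controller $K$.
\red
\end{enumerate}
\end{secthm}

Item 2) with $k=1$, $n_1=3$, and any $\lambda_1>1$ gives a third-order plant. In contrast, if $\lambda_1<1$, every plant realizing these data is IES without control, by Theorem~\ref{thm:up}. More generally, for a list without simple values and with $\Theta<\pi/2$, the two theorems show that the worst-case optimal gain is exactly $\sec\Theta$ and that the zero controller already achieves it. In terms of the plain sum, the answer is as follows.

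\begin{seccor}\label{cor:exact}
Given $\theta>0$, consider all SISO plants for which~\eqref{Ric_c} and~\eqref{Ric_f} have solutions with $\sum_{i=1}^n\arctan\pi_i\le\theta$. Over this class,
\begin{align*}
\sup_{\rm plants}\ \inf_K\ g(K)=
\begin{cases}
\sec\theta,&\theta<\pi/2,\\
\infty,&\theta\ge\pi/2.
\end{cases}
\end{align*}
The supremum is the same over second-order plants.
\red
\end{seccor}

The next corollary shows that a small nonincremental gain gives no protection.

\begin{seccor}\label{cor:Hinf}
For every $\gamma>1$, there is a SISO plant with an odd, smooth, globally Lipschitz drift such that
\begin{enumerate}
\item hypotheses I)--III) of~\cite[Theorem~4.2]{Kawano:21} hold at the level $\gamma$ with $\varepsilon>0$;
\item no controller makes the incremental gain from $w$ to $z=(u,Cx)$ finite.
\end{enumerate}
For $\gamma>\sqrt2$, the plant can be taken of order three.
\red
\end{seccor}

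\begin{secrem}
The nonexistence of a controller is not tied to repeated singular values. Since $\partial f$ is bounded and $\varepsilon>0$, the inequalities~\eqref{Ric_c} and~\eqref{Ric_f} for the plants in Theorem~\ref{thm:low} survive a small perturbation of $\Pi$ if $\varepsilon$ is halved. Hence, the same plants also have solutions with simple singular values.
\red
\end{secrem}

\subsection{Construction of the Plants}\label{sec:analysis}
The construction has two parts. We first design a linear differential inclusion that can neutralize any control increment. Then, we embed it into the incremental dynamics of a time-invariant plant.

Let $q\in\{2,3\}$, and split $\zeta\in\bR^k\otimes\bR^q$ into blocks $\zeta_1,\dots,\zeta_k\in\bR^q$. With $\Lambda:=\diag\{\lambda_1,\dots,\lambda_k\}$ and $b:=(1,\dots,1)^\top\in\bR^k$, set
\begin{align*}
P=Q=\Pi:=\Lambda\otimes I_q,\quad B:=b\otimes e_1,\quad C^\top:=b\otimes e_2.
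\end{align*}
Call a matrix $A$ \emph{admissible} if
\begin{align}
\cR_c(A)\prec0,\quad\cR_f(A)-\kappa\Pi\cR_c(A)\Pi\prec0.\label{adm}
\end{align}
The admissible matrices form an open convex set. A \emph{test set} is a compact convex set $\cA$ of admissible matrices that contains $-MI$ for some $M>0$. For a measurable $A(\cdot)$ with values in $\cA$ and scalar signals $u_c$ and $d$, consider
\begin{align}
\dot\zeta=A(t)\zeta+B(u_c+d),\quad\zeta(0)=0.\label{LDI}
\end{align}

The first lemma performs the embedding. A large input disturbance, common to two trajectories, moves them between regions where $\partial f$ takes prescribed values.

\begin{seclem}\label{lem:embed}
For each test set $\cA$, there is a plant realizing the data with $n_j=q$ and having the following property. Let $g(K)<\infty$, $y_c\in L_{2e}$, and $u_c:=K(y_c)-K(0)$. Then,
\begin{align}
\|(u_c,y_c)\|_T\le g(K)\|(d,y_c-C\zeta)\|_T\label{test}
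\end{align}
for all $T>0$, all $d\in L_2[0,T]$, and all solutions $\zeta$ of~\eqref{LDI}.
\red
\end{seclem}

The test sets are built from the symmetric matrix
\begin{align*}
H:=\left[\frac{\lambda_i\lambda_j-1}{\lambda_i+\lambda_j}\right]_{i,j=1}^k,
\end{align*}
which is the state matrix of an LQG balanced canonical form~\cite{JS:83,OM:89}. It satisfies
\begin{align}
\Lambda H+H\Lambda=\Lambda bb^\top\Lambda-bb^\top.\label{RicH}
\end{align}

\begin{seclem}\label{lem:H}
Let $\Theta=2\sum_{j=1}^k\arctan\lambda_j$. Then,
\begin{enumerate}
\item some $\xi\in\bR^k$ satisfies $H\xi+b\cos\Theta=0$ and $b^\top\xi=\sin\Theta$;
\item if $\Theta>\pi/2$, some $\xi\in\bR^k$ and $\mu>0$ satisfy $H\xi=\mu\xi$ and $b^\top\xi=1$.
\red
\end{enumerate}
\end{seclem}

Two states per singular value suffice to reproduce the system $(H/2,b/2,b^\top)$ approximately, with an input sign that can be switched. Fast switching averages out the control increment, while a disturbance increment that switches in step keeps its full effect.

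\begin{seclem}\label{lem:two}
Let $q=2$, and let $g_0$ be as in item 1) of Theorem~\ref{thm:low}. There are a test set $\cA$, $T>0$, and $y_c\in L_2[0,T]$ such that, for every $u_c\in L_2[0,T]$, some $d$ and some solution of~\eqref{LDI} satisfy
\begin{align}
g_0\|(d,y_c-C\zeta)\|_T<\|(u_c,y_c)\|_T.\label{beat}
\end{align}
\red
\end{seclem}

This test set depends on $g_0$. To obtain infinite gain with one bounded test set, we use a third state per block as an energy store. It compensates the effect of the control exactly.

\begin{seclem}\label{lem:three}
Let $q=3$, and suppose that $H\xi=\mu\xi$, $\mu>0$, $b^\top\xi=1$, and no entry of $\xi$ is zero. There are a test set $\cA$ and $a>0$ such that, for every $u_c\in L_{2e}$, some $d\in L_{2e}$ and some solution of~\eqref{LDI} satisfy
\begin{align*}
d(t)=0,\quad C\zeta(t)=e^{at},\quad\forall t\ge2.
\end{align*}
\red
\end{seclem}

Theorem~\ref{thm:low} is obtained by inserting the last two lemmas into~\eqref{test}.

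\section{Example}\label{Ex:sec}
For smooth time-invariant controllers, a class that contains all controllers designed in~\cite{Kawano:21}, an obstruction can be checked by hand. Consider
\begin{align*}
\left\{\begin{array}{l}
\dot x_1=-x_1+\sin x_2+u+w_u,\\
\dot x_2=-x_2+4\sin x_1,\\
y=x_2+w_y.
\end{array}\right.
\end{align*}
For $P=\diag\{10,2\}$ and $Q=\diag\{2,10\}$, we have
\begin{align*}
\cR_c(\partial f)=\begin{bmatrix}-120&\ell\\\ell&-3\end{bmatrix},\quad
\cR_f(\partial f)=\begin{bmatrix}-3&\ell\\\ell&-120\end{bmatrix},
\end{align*}
where $\ell=10\cos x_2+8\cos x_1$. Since $\ell^2\le324<119\cdot2.8$, both~\eqref{Ric_c} and~\eqref{Ric_f} hold with $\varepsilon=0.1$. Here $\pi_1=\pi_2=\sqrt{20}$, and so $\Theta>\pi/2$.

Take any finite-dimensional controller $\dot x_c=f_c(x_c,y)$, $u=h_c(x_c,y)$, with $f_c$ and $h_c$ of class $C^1$ and vanishing at the origin. Suppose that the closed loop is IES for every constant $w$. If $\bar x_2=4\sin\bar x_1$, then $(x,x_c)=(\bar x,0)$ is an equilibrium for $w=(\bar x_1-\sin\bar x_2,-\bar x_2)$. The linearization there is Hurwitz, so the constant term of its characteristic polynomial is positive. This term is a linear function, determined by the controller alone, of the vector
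\begin{align*}
(1-4\cos\bar x_1\cos\bar x_2,\ 4\cos\bar x_1).
\end{align*}
For $\bar x_1=0$, $\pi/2$, and $\pi-\arcsin(\pi/4)$, the vector equals $(-3,4)$, $(1,0)$, and $(1-c,-c)$, where $c=\sqrt{16-\pi^2}$. However,
\begin{align*}
c\,(-3,4)+(7c-4)(1,0)+4\,(1-c,-c)=0
\end{align*}
with positive coefficients. No linear function is positive at all three vectors, and therefore no such controller exists.

\section{Conclusion}\label{Con:sec}
We have determined the incremental performance that the GD Riccati inequalities guarantee in terms of the sum $\theta$ of the arctangents of their singular values. For SISO plants, the worst-case optimal gain is $\sec\theta$ when $\theta<\pi/2$, and a static feedback achieves it. For $\theta\ge\pi/2$, there is no finite bound. Moreover, some plants admit no controller with finite incremental gain although they satisfy the GD $H_\infty$ conditions. Two questions remain open. One is whether the weight one for simple singular values is valid for plants with several inputs or outputs. The other is the exact worst case for a prescribed list that contains simple values, where we have proved only the upper bound.

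\appendices
\section{Proofs for the Upper Bound}
\subsection{Proof of Lemma~\ref{lem:diss}}
\begin{IEEEproof}
We have $\dot\zeta=A\zeta+Bv$ with $A:=\int_0^1\partial f(x'+\tau\zeta)d\tau$. Since $\cR_c$ and $\cR_f$ are affine, \eqref{Ric_c} and~\eqref{Ric_f} hold with $A$ in place of $\partial f(x)$. Put $\eta:=(\Pi^2+s^2I)^{-1}\zeta$. Evaluating~\eqref{Ric_f} at $\Pi\eta$ and~\eqref{Ric_c} at $\eta$ gives
\begin{align*}
2\eta^\top\Pi A\Pi^2\eta+\varepsilon\eta^\top\Pi^3\eta&\le|C\Pi^2\eta|^2-|B^\top\Pi\eta|^2,\\
2\eta^\top\Pi A\eta+\varepsilon\eta^\top\Pi\eta&\le|B^\top\Pi\eta|^2-|C\eta|^2.
\end{align*}
Add $s^2$ times the second inequality to the first. Since $S_s\zeta=\Pi\eta$ and $\zeta=\Pi^2\eta+s^2\eta$, the left-hand side of~\eqref{diss} is at most
\begin{align*}
&\big(2v^\top B^\top\Pi\eta-(1-s^2)|B^\top\Pi\eta|^2\big)\\
&\quad+\big(|C\Pi^2\eta|^2-s^2|C\eta|^2\big).
\end{align*}
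Multiplied by $1-s^2$, the two brackets equal $|v|^2-|F(s)|^2$ and $|C\zeta|^2-|G(s)|^2$, respectively.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:cheb}}
\begin{IEEEproof}
The divided difference of a polynomial of degree less than $N$ at $N+1$ points is zero, and its coefficients alternate in sign. Hence, if the values of a function in $\cO$ at $N+1$ ordered points of $(0,\infty)$ are alternately nonnegative and nonpositive, all these values are zero.

From $e^{\ii\varphi(s)}=\prod_l(s+\ii\mu_l)^2/(s^2+\mu_l^2)$, we get $\sin\varphi\in\cO$. The function $\varphi$ decreases from $N\pi$ to $0$ on $(0,\infty)$. Define $s_1>\dots>s_N$ by $\varphi(s_l)=(l-1/2)\pi$, and let $\tilde d:=d-\sin\varphi\in\cO$. Then $(-1)^l\tilde d(s_l)\ge0$ whenever $s_l\le1$.

In item 1), we have $s_1<1$. If $\tilde d(1)>0$, the points $1>s_1>\dots>s_N$ give a contradiction. In item 2), we have $\tilde d(s^*)\ge0$ and $s_l<1$ for $l\ge2$. If $\tilde d(1)<0$, the points $s^*>1>s_2>\dots>s_N$ give a contradiction.
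\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:up}}
Let $\cW$ be the finite-dimensional space of all functions~\eqref{W}. Let $\cZ$ be the set of all finite sums
\begin{align*}
Z(s)=\sum_iW_i(s)W_i(s)^\top,\quad W_i=(F_i,G_i)\in\cW,
\end{align*}
such that $\tr Z\le1$ on $[0,1]$ and $\tr Z\ge1$ on $[1,\infty]$. This set is convex and does not depend on $f$. We first find $K_0$ such that the orthogonal projection $E$ of $\bR^{m+p}$ with kernel $\{(-K_0y,y):y\in\bR^p\}$ satisfies
\begin{align}
\tr(EZ(1))\ge\cos^2\Theta,\quad\forall Z\in\cZ.\label{claim}
\end{align}

\begin{IEEEproof}[Proof of~\eqref{claim} when $\nu_j=2$ for all $j$]
Take $(\mu_l)=(\lambda_1,\dots,\lambda_k)$, so that $\varphi(1)=\Theta$. Each entry of each $G_i$ belongs to $\cO$. Let $r:=(\sum_i|G_i(1)|^2)^{1/2}$. If $r>0$, the function $d(s):=r^{-1}\sum_iG_i(1)^\top G_i(s)$ satisfies $|d|\le1$ on $[0,1]$. Item 1) of Lemma~\ref{lem:cheb} gives $r=d(1)\le\sin\Theta$. For $K_0=0$, we thus have $\tr(EZ(1))=1-r^2\ge\cos^2\Theta$.
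\end{IEEEproof}

\begin{IEEEproof}[Proof of~\eqref{claim} for SISO plants]
Let the list $(\mu_l)$ contain $\lambda_j$ exactly $\nu_j$ times, so that $\varphi(1)=2\Theta<\pi$. For $(F,G),(\hat F,\hat G)\in\cW$, the rational function $F\hat G-G\hat F$ is odd, vanishes at infinity, and has poles only at the points $\pm\ii\lambda_j$, of order at most two. If $\lambda_j=\pi_i$ is simple, the residues of $(F,G)$ and $(\hat F,\hat G)$ at $\ii\lambda_j$ are the same vector multiplied by the $i$th entries of $\zeta$ and $\hat\zeta$, respectively. The double pole then cancels, and the same holds at $-\ii\lambda_j$. Therefore, $F\hat G-G\hat F\in\cO$.

For $Z\in\cZ$, define
\begin{align*}
\psi_Z&:=Z_{11}-Z_{22}+2\ii Z_{12},\\
D&:=\big(2(F_iG_l-G_iF_l)\big)_{i<l}.
\end{align*}
The entries of the vector $D$ belong to $\cO$. By the Cauchy--Binet formula, $|D|^2=4\det Z$, and hence
\begin{align}
|\psi_Z(s)|^2+|D(s)|^2=(\tr Z(s))^2.\label{pyth}
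\end{align}
In particular, $|D|\le1$ on $[0,1]$, so Lemma~\ref{lem:cheb} applies to the inner product of $D$ with any unit vector. The set $\cS:=\{\psi_Z(1):Z\in\cZ\}$ is a convex subset of the closed unit disc. It contains $1$, as is seen from $(v,\zeta)=(1,0)$. We show that some $\phi\in(-\pi/2,\pi/2]$ satisfies
\begin{align}
{\rm Re}\,(e^{-2\ii\phi}\psi)\ge\cos2\Theta,\quad\forall\psi\in\cS.\label{half}
\end{align}

Suppose first that $\Theta<\pi/4$. Item 1) of Lemma~\ref{lem:cheb} gives $|D(1)|\le\sin2\Theta$, so $|\psi|\ge\cos2\Theta>0$ on $\cS$. Then~\eqref{half} holds if $2\phi$ is the argument of the point of the closure of $\cS$ nearest to the origin.

Next, suppose that $\pi/4\le\Theta<\pi/2$, and put $\rho:=-\cos2\Theta\ge0$. If $\psi_Z(s^*)=0$ for some $s^*\in(1,\infty)$, then $|D(s^*)|\ge1$ by~\eqref{pyth}. Item 2) of Lemma~\ref{lem:cheb} then gives $|D(1)|\ge\sin2\Theta$, i.e., $|\psi_Z(1)|\le\rho$. Moreover, $\psi_Z(\infty)=\tr Z(\infty)\ge1$ because $G_i(\infty)=0$. Consequently,
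\begin{align}
|\psi_Z(1)|>\rho\implies\psi_Z(s)\ne0,\quad\forall s\in[1,\infty].\label{nozero}
\end{align}
Assume that~\eqref{half} fails for every $\phi$. The support function of $\cS$ is continuous and exceeds $\rho$ in every unit direction, so $\cS$ contains an open disc about the origin of radius larger than~$\rho$. In this disc, choose a closed polygon that winds once around the origin and lies in $\{|\psi|>\rho\}$. Choose an element of $\cZ$ over each vertex and interpolate linearly. This gives a loop in $\cZ$ whose image under $Z\mapsto\psi_Z(1)$ is the polygon. By~\eqref{nozero}, letting $s$ run from $1$ to $\infty$ deforms the polygon, within ${\mathbb C}\setminus\{0\}$, into a loop on the positive real axis. The winding number would change from one to zero, which is impossible. This proves~\eqref{half}.

Since $1\in\cS$, we have $|\phi|\le\Theta$. Put $K_0:=\tan\phi$. Then $E$ projects onto the span of $(\cos\phi,\sin\phi)$, and
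\begin{align*}
\tr(EZ(1))=\tfrac12\big(1+{\rm Re}\,(e^{-2\ii\phi}\psi_Z(1))\big)\ge\cos^2\Theta,
\end{align*}
as required.
\end{IEEEproof}

\begin{IEEEproof}[Proof of item 1)]
Consider two solutions of~\eqref{sys} with $\zeta(0)=0$, and let $\Delta_p:=(v,C\zeta)=W(1)$. Integrating~\eqref{diss} gives $\int_0^TJ_s(W)dt\ge0$ for all $s\ne1$. Also, $\int_0^TWW^\top dt$ is a finite sum of the form $\sum_iW_iW_i^\top$, because the Gram matrix of $(v,\zeta)$ on $[0,T]$ is positive semidefinite. After division by $\|\Delta_p\|_T^2$, if this is nonzero, it belongs to $\cZ$. Thus,~\eqref{claim} yields
\begin{align}
\|(I-E)\Delta_p\|_T\le\sin\Theta\,\|\Delta_p\|_T.\label{cone}
\end{align}
In closed loop, $\Delta_c:=(u-u',y-y')$ satisfies $E\Delta_c=0$ and $|\Delta_p-\Delta_c|=|w-w'|$. Hence $\langle\Delta_p,\Delta_c\rangle_T\le\sin\Theta\,\|\Delta_p\|_T\|\Delta_c\|_T$, and
\begin{align*}
\|w-w'\|_T^2&\ge(\|\Delta_p\|_T-\sin\Theta\,\|\Delta_c\|_T)^2\\
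&\quad+\cos^2\Theta\,\|\Delta_c\|_T^2.
\end{align*}
Therefore, $g(K)\le\sec\Theta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of item 2)]
Consider the convex set of quadratic forms
\begin{align*}
W\mapsto|EW(1)|^2-\sum_lc_lJ_{s_l}(W)
\end{align*}
on $\cW$, where the sum is finite and nonempty and $c_l>0$. Suppose that none of them is positive definite. Separating this set from the open cone of positive definite forms gives $W_i\in\cW$, not all zero, with $\sum_i|EW_i(1)|^2\le0$ and $\sum_iJ_s(W_i)\ge0$ for all $s\ne1$. If all $W_i(1)$ were zero, the second inequality would force all $W_i$ to vanish on $[0,1]$, and thus identically. So we may normalize $\sum_iW_iW_i^\top$ to an element of $\cZ$, which contradicts~\eqref{claim}.

Hence one of the forms is positive definite. For the corresponding $S:=\sum_lc_lS_{s_l}\succ0$, Lemma~\ref{lem:diss} gives
\begin{align*}
\frac{d}{dt}|\zeta|_S^2+\varepsilon|\zeta|_S^2\le|E\Delta_p|^2=|E(\Delta_p-\Delta_c)|^2\le|w-w'|^2.
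\end{align*}
Comparison with the zero solution excludes finite escape times.
\end{IEEEproof}

\subsection{Proof of Corollary~\ref{cor:glover}}
\begin{IEEEproof}
For the output matrix $\delta C$ with small $\delta>0$, the matrices $P=\delta^2Y$ and $Q=X$ satisfy~\eqref{Ric_c} and~\eqref{Ric_f}, and $\Theta\le\delta\sum_i\sigma_i$. By~\eqref{cone} and the SISO construction, there is $\phi_\delta$ with $|\phi_\delta|\le\delta\sum_i\sigma_i$ such that all increments satisfy
\begin{align*}
\|\delta C\zeta\cos\phi_\delta-v\sin\phi_\delta\|_T\le\delta\sum_i\sigma_i\|(v,\delta C\zeta)\|_T.
\end{align*}
Divide by $\delta$, and let $\delta\to0$ along a sequence for which $\phi_\delta/\delta$ converges. The limit is $D_0$.
\end{IEEEproof}

\section{Proofs for the Lower Bounds}
\subsection{Proof of Lemma~\ref{lem:embed}}
\begin{IEEEproof}
We first construct $f$. Let $A_1,A_2,\dots$ list a countable dense subset of $\cA$, with each element repeated infinitely often. Take a smooth $\chi_0:\bR\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $\delta>0$, put $\chi(x):=\chi_0(\delta\log|x|)$ and $\chi(0):=1$. Define
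\begin{align*}
f_l(x):=\chi(x/l)(A_l+MI)x.
\end{align*}
Each $f_l$ is smooth, odd, and compactly supported. We have $|x||\partial\chi(x)|\le\delta\max|\chi_0'|$. Therefore, uniformly in $l$ and $x$, the matrix $-MI+\partial f_l(x)$ is within $O(\delta)$ of a convex combination of $-MI$ and $A_l$.

Choose points $p_l$ on the line $\bR B$, tending to infinity so fast that the supports of the functions $f_l(\cdot\pm p_l)$ are pairwise disjoint and locally finite. Set
\begin{align*}
f(x):=-Mx+\sum_{l=1}^\infty\big(f_l(x-p_l)+f_l(x+p_l)\big).
\end{align*}
This map is smooth and odd. For small $\delta$, its Jacobians lie in a compact set of admissible matrices. Hence $f$ is globally Lipschitz, and \eqref{Ric_c}, \eqref{Ric_f}, and~\eqref{Ric_H} hold for some $\varepsilon>0$. Furthermore,
\begin{align}
f(p_l+\zeta)+Mp_l=A_l\zeta\quad\text{if }|\zeta|\le l.\label{affine}
\end{align}

Next, we prove~\eqref{test}. The solution of~\eqref{LDI} depends continuously on $A(\cdot)\in L_1[0,T]$. So we may assume that $A(t)=A_{l(t)}$ for a step function $l(\cdot)$. Thanks to the repetitions, we may also assume $l(t)\ge\max_{[0,T]}|\zeta|$. Let $\bar p(t):=p_{l(t)}$, and take a smooth $\tilde p:[0,T]\to\bR B$ with $\tilde p(0)=0$. Define $v_0$ by $Bv_0=\dot{\tilde p}+M\tilde p$. Let $x$ and $x'$ be the plant states that start at zero and are driven by the total inputs $v_0$ and $v_0+u_c+d$. Then, $x-\tilde p$ and $x'-\tilde p$ solve
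\begin{align*}
\dot\eta=f(\tilde p+\eta)+M\tilde p+Bv,\quad\eta(0)=0,
\end{align*}
for $v=0$ and $v=u_c+d$, respectively. With $\bar p$ in place of $\tilde p$, the solutions are $0$ and $\zeta$, by~\eqref{affine}. As $\tilde p\to\bar p$ in $L_1[0,T]$, Gronwall's inequality thus gives $x'-x\to\zeta$ uniformly.

Finally, put
\begin{align*}
w&:=(v_0-K(0),\,-Cx),\\
w'&:=(v_0+u_c+d-K(y_c),\,y_c-Cx').
\end{align*}
Then $(x,K(0),0,w)$ and $(x',K(y_c),y_c,w')$ are closed-loop solutions, and $w'-w=(d,y_c-C(x'-x))$. The definition of $g(K)$ gives~\eqref{test} in the limit.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:H}}
\begin{IEEEproof}
Define $\xi\in\bR^k$ by the partial fraction expansion
\begin{align*}
\prod_{j=1}^k\frac{z-\lambda_j}{z+\lambda_j}=1-\sum_{j=1}^k\frac{(1+\lambda_j^2)\xi_j}{z+\lambda_j}.
\end{align*}
At $z=\ii$, the left-hand side is $e^{\ii\Theta}$. This gives $b^\top\xi=\sin\Theta$ and $\sum_j\lambda_j\xi_j=1-\cos\Theta$. At $z=\lambda_i$, the sum on the right-hand side equals one. Since $H_{ij}=\lambda_j-(1+\lambda_j^2)/(\lambda_i+\lambda_j)$, we obtain $(H\xi)_i=-\cos\Theta$. This proves item 1).

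If $\Theta>\pi/2$, choose $c\in(0,1)$ with $2\sum_j\arctan(c\lambda_j)=\pi/2$. The matrix $H$ formed from the values $c\lambda_j$ is $H_c:=c\Lambda\Gamma\Lambda-c^{-1}\Gamma$, where $\Gamma:=[1/(\lambda_i+\lambda_j)]$ is a positive definite Cauchy matrix. By item 1), $H_c$ is singular. Since $H=H_1\succ H_c$, the matrix $H$ has an eigenvalue $\mu>0$. Let $\xi$ be a corresponding eigenvector. Evaluating~\eqref{RicH} at $\Lambda^{-1}\xi$ gives $0<2\mu\xi^\top\Lambda^{-1}\xi\le(b^\top\xi)^2$. Hence, we can normalize $b^\top\xi=1$.
\end{IEEEproof}

\subsection{Admissible Matrices}\label{app:adm}
The next two proofs use the following matrices. Let $n_\pm:=e_2\pm e_1\in\bR^q$, and define the orthogonal projections $N_\pm:=n_\pm n_\pm^\top/2$ and $N_0:=I-N_+-N_-$. Note that $N_0=0$ for $q=2$. For $\alpha,a,M>0$, put
\begin{align*}
A_\pm:=(H/2-\alpha I)\otimes N_\pm-I\otimes(MN_\mp+aN_0).
\end{align*}

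\emph{Fact 1: Given $\alpha>0$, if $M$ is sufficiently large, then $-MI$, $A_+$, and $A_-$ are admissible for all $a>0$.}

For $-MI$, this follows from $I-\kappa\Pi^2\succ0$. For $A_\pm$, decompose the two matrices in~\eqref{adm} along $N_\pm$, $N_\mp$, and $N_0$. Let $\tilde\Lambda$ stand for $\Lambda$ in the first matrix and for $\Lambda(I-\kappa\Lambda^2)$ in the second, so that $\tilde\Lambda\succ0$. By~\eqref{RicH}, the $N_\pm$-block is $-2\alpha\tilde\Lambda$. The $N_\mp$-block is $-2M\tilde\Lambda$ plus a fixed matrix, and the coupling between these two blocks is fixed. The $N_0$-block is $-2a\tilde\Lambda$ and is decoupled. Taking a Schur complement proves the fact.

\emph{Fact 2: If $A$ is admissible and $\Omega=\diag\{\Omega_1,\dots,\Omega_k\}$ has $q\times q$ blocks with $\Omega_j+\Omega_j^\top\preceq0$, then $A+\Omega$ is admissible.}

Indeed, adding $\Omega$ changes only the diagonal blocks of the matrices in~\eqref{adm}, by positive multiples of $\Omega_j+\Omega_j^\top$.

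\subsection{Proof of Lemma~\ref{lem:two}}
\begin{IEEEproof}
First, we choose $T$ and $y_c$. Consider the linear system
\begin{align*}
\dot\xi=(H\xi+bd_0)/2,\quad\xi(0)=0.
\end{align*}
Since $H$ is symmetric, the orthogonal projection onto the reachable subspace commutes with $H$ and fixes $b$. So the vectors in Lemma~\ref{lem:H} can be taken in this subspace, and they can be reached at $t=1$.

If $\Theta\le\pi/2$, reach the vector in item 1), and continue with $d_0=\cos\Theta$. Put $y_c:=1/\sin\Theta$. For $t\ge1$, we have $b^\top\xi=\sin\Theta$ and $|(d_0,y_c-b^\top\xi)|=y_c\cos\Theta$. If $\Theta>\pi/2$, reach the vector in item 2), continue with $d_0=0$, and put $y_c:=b^\top\xi$, which grows exponentially. In both cases, a sufficiently large $T$ gives
\begin{align}
g_0\|(d_0,y_c-b^\top\xi)\|_T<\|y_c\|_T.\label{nominal}
\end{align}

Next, fix $u_c\in L_2[0,T]$. We find $d$ and a step function $A(\cdot)$ with admissible values such that
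\begin{align}
g_0\|(d,y_c-C\zeta)\|_T<\|y_c\|_T.\label{beat2}
\end{align}
Let $\sigma$ be a square wave with values $\pm1$, put $d:=\sigma d_0$, and let
\begin{align*}
\dot{\tilde\xi}=(H/2-\alpha I)\tilde\xi+b(d_0+\sigma u_c)/2,\quad\tilde\xi(0)=0.
\end{align*}
As the frequency of $\sigma$ tends to infinity, $\sigma u_c\to0$ weakly in $L_2[0,T]$. So we can fix a high frequency and a small $\alpha>0$ for which~\eqref{nominal} holds with $\tilde\xi$ in place of $\xi$.

In~\eqref{LDI}, use $A_\pm$ while $\sigma=\pm1$. For the moment, at each switching time, also rotate all blocks instantaneously through the right angle that takes the old $n_\sigma$ to the new one. Since $e_1=\sigma(n_\sigma-n_{-\sigma})/2$, the resulting state is
\begin{align*}
\zeta=\tilde\xi\otimes n_\sigma+\eta\otimes n_{-\sigma},
\end{align*}
where $\eta$ changes sign at the switching times and satisfies $\dot\eta=-M\eta-b(d_0+\sigma u_c)/2$ between them. Thus $\sup|\eta|=O(M^{-1/2})$. As $C\zeta=b^\top(\tilde\xi+\eta)$, we can fix $M$ such that $A_\pm$ are admissible and~\eqref{beat2} holds.

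Each rotation is $e^\Omega$ for a block diagonal skew-symmetric $\Omega$. Replace it by adding $\Omega/h$ to $A(t)$ during an interval of length $h$ after the switching time. By Fact 2, the new values are admissible. As $h\to0$, the solutions remain uniformly bounded, by skew symmetry, and they converge to the above $\zeta$ away from the switching times. Hence~\eqref{beat2} holds for small~$h$.

Finally, we make the choice uniform in $u_c$. For fixed $(A(\cdot),d)$, the affine map $u_c\mapsto C\zeta$ on $L_2[0,T]$ is compact. Therefore, \eqref{beat2} defines a relatively weakly open subset of the ball $\|u_c\|_T\le g_0\|y_c\|_T$. This ball is weakly compact, so finitely many pairs $(A(\cdot),d)$ cover it. Let $\cA$ be the convex hull of the finitely many values of these step functions and of one admissible matrix $-MI$. Inside the ball, \eqref{beat2} implies~\eqref{beat}. Outside it, take $A=-MI$ and $d=0$. Then $C\zeta=0$ because $CB=0$, and~\eqref{beat} holds again.
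\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:three}}
\begin{IEEEproof}
Put $\alpha:=\mu/8$ and $c:=(\mu/4)\min_j\xi_j^2>0$, and fix $M$ as in Fact 1. The constants $\omega,\tau>0$ and $a\in(0,\alpha]$ are fixed below, independently of $u_c$.

\emph{Step 1 (form of the trajectory).}
For $t\ge2$, we look for $\zeta=e^{at}z$ with blocks
\begin{align*}
z_j:=\hat z_j+r_je_3,\quad\hat z_j:=(\xi_j\sigma+U)e_1+\xi_je_2,
\end{align*}
where
\begin{align*}
\dot U=-(\omega+a)U+e^{-at}u_c,\quad U(2)=0.
\end{align*}
The functions $r_j$ and $\sigma$ are still to be chosen, with $|\sigma|\le1$ and $|\dot\sigma|\le1$. In any case, $C\zeta=e^{at}b^\top\xi=e^{at}$. Let $A_\sigma$ denote $A_+$ when $\sigma\ge0$ and $A_-$ otherwise, and define the residual
\begin{align*}
h:=e^{-at}(\dot\zeta-A_\sigma\zeta-Bu_c).
\end{align*}
Its blocks are
\begin{align*}
h_j&=\hat h_j-\omega Ue_1+(\dot r_j+2ar_j)e_3,\\
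\hat h_j&:=\xi_j\dot\sigma e_1+a\xi_j(\sigma e_1+e_2)-(A_\sigma\hat z)_j.
\end{align*}
Our goal is $z_j^\top h_j\le0$, which allows us to absorb $h$ by Fact 2.

\emph{Step 2 (energy balance).}
The vector $\hat h_j$ has no $e_3$-component. The product $\hat z_j^\top\hat h_j$ is a polynomial of degree at most two in $U$, whose coefficients are bounded independently of $t$, $a$, $\omega$, $\sigma$, and $u_c$. Where $\sigma=\pm1$ and $\dot\sigma=0$, its constant term is
\begin{align*}
(2a+2\alpha-\mu)\xi_j^2\le-2c.
\end{align*}
Let $\rho(t)$ be the indicator function of a set containing all times with $|\sigma|<1$. By Young's inequality, there is $c_1\ge c$, with the same independence, such that almost everywhere
\begin{align*}
\hat z_j^\top\hat h_j\le-c+c_1\rho+c_1U^2.
\end{align*}
Put $\omega:=2c_1$. Let $\tilde U:=U$ if $|U|\le2|\xi|$, and $\tilde U:=0$ otherwise. Then $U^2+2\xi_j\sigma U\ge2\xi_j\sigma\tilde U$, and so
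\begin{align}
z_j^\top h_j\le-c+c_1\rho-2c_1\xi_j\sigma\tilde U+r_j\dot r_j+2ar_j^2.\label{balance}
\end{align}

\emph{Step 3 (choice of $\sigma$ and $r_j$).}
Put $\tau:=8c_1/c\ge8$, and divide $[2,\infty)$ into intervals of length $\tau$. On such an interval $[t_0,t_1]$, let
\begin{align*}
\sigma(t):={\rm sgn}(t-t^*)\min\{1,\,t-t_0,\,t_1-t,\,|t-t^*|\}
\end{align*}
with $t^*\in[t_0,t_1]$. The signal $\tilde U$ does not depend on $\sigma$. Hence $\int_{t_0}^{t_1}\sigma\tilde Udt$ is continuous in $t^*$ and takes opposite values at $t^*=t_0$ and $t^*=t_1$. Choose $t^*$ so that it vanishes. The set where $|\sigma|<1$ has measure at most $4$ in $[t_0,t_1]$, so we can choose $\rho$ with $\int_{t_0}^{t_1}\rho\,dt=4$. Define $r_j^2$ by
\begin{align}
\frac12\frac{d}{dt}r_j^2=\frac c2-c_1\rho+2c_1\xi_j\sigma\tilde U,\quad r_j^2(2)=c_2+1,\label{store}
\end{align}
where $c_2:=\tau(c+2c_1+8c_1|\xi|^2)$. The right-hand side of the differential equation has zero integral over each interval, and its modulus is at most $c_2/(2\tau)$. Therefore, $1\le r_j^2\le2c_2+1$ for all $t\ge2$, and we take $r_j\ge1$. Now fix
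\begin{align*}
a:=\min\{\alpha,\ c/(8c_2+4)\}.
\end{align*}
From~\eqref{balance} and~\eqref{store}, $z_j^\top h_j\le-c/2+2ar_j^2\le0$.

\emph{Step 4 (bounded admissible matrices).}
We have $|h_j|\le c_3(1+|U|)$ for a constant $c_3$ independent of $u_c$. Also,
\begin{align*}
1+|U|\le r_j+|\xi_j|+|\xi_j\sigma+U|\le3|z_j|.
\end{align*}
The measurable matrices
\begin{align*}
\Omega_j:=\frac{h_jz_j^\top-z_jh_j^\top}{|z_j|^2}+\frac{(z_j^\top h_j)z_jz_j^\top}{|z_j|^4}
\end{align*}
thus satisfy $\Omega_jz_j=h_j$, $\Omega_j+\Omega_j^\top\preceq0$, and $|\Omega_j|\le9c_3$. For $t\ge2$, the function $\zeta$ solves the differential equation in~\eqref{LDI} with $d=0$ and $A=A_\sigma+\diag\{\Omega_1,\dots,\Omega_k\}$.

\emph{Step 5 (initial phase).}
The blocks of $\zeta(2)$ are nonzero and independent of $u_c$. On $[0,2]$, the signal $d$ is free, so we can prescribe $u_c+d$. On $[0,1]$, use $A=-MI$ and a constant total input to reach $\zeta(1)=c_4B$, where $c_4e^{-M}\ge\max_j|\zeta_j(2)|$. On $[1,2]$, use zero total input and $A=-MI+\Omega^0$ with a constant block diagonal $\Omega^0$. Choose each block of $\Omega^0$ as a skew-symmetric matrix minus a nonnegative multiple of $I$, so that its exponential rotates and shrinks $c_4e^{-M}e_1$ to $\zeta_j(2)$.

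Let $\cA$ consist of all sums $A+\Omega$, where $A$ lies in the convex hull of $\{-MI,A_+,A_-\}$ and $\Omega$ is as in Fact 2 with $|\Omega|\le\max\{9c_3,|\Omega^0|\}$. This is a test set, and it contains all matrices used above.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:low}}
\begin{IEEEproof}
We may append to a plant a decoupled state $\dot x_i=-x_i$ with no input or output, and assign to it any of the values $\lambda_j$. This does not change $g(K)$. It also preserves \eqref{Ric_c}, \eqref{Ric_f}, and~\eqref{Ric_H} when $\varepsilon\le2$, which we may assume in Lemma~\ref{lem:embed}. Hence, it suffices to realize a part of the prescribed list.

For item 1), apply Lemma~\ref{lem:embed} to the test set of Lemma~\ref{lem:two}, and extend $y_c$ by zero after time $T$. If a controller had $g(K)\le g_0$, then~\eqref{test} would contradict~\eqref{beat} for $u_c=K(y_c)-K(0)$.

For item 2), take $\xi$ from item 2) of Lemma~\ref{lem:H}, and discard the values $\lambda_j$ with $\xi_j=0$. The remaining entries of $\xi$ form an eigenvector of the corresponding principal submatrix of $H$, so Lemma~\ref{lem:three} applies to the remaining values. Apply Lemma~\ref{lem:embed} to its test set. Suppose that $g(K)<\infty$, and take $y_c(t):=e^{at}$ and $u_c:=K(y_c)-K(0)$. With $d$ and $\zeta$ from Lemma~\ref{lem:three}, the right-hand side of~\eqref{test} is constant for $T\ge2$. The left-hand side tends to infinity with $T$, a contradiction.
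\end{IEEEproof}

\subsection{Proofs of Corollaries~\ref{cor:exact} and~\ref{cor:Hinf}}
\begin{IEEEproof}
In Corollary~\ref{cor:exact}, the upper bound follows from Theorem~\ref{thm:up} and $\Theta\le\theta$. For the lower bound, use item 1) of Theorem~\ref{thm:low} with $k=1$, $n_1=2$, $\kappa=0$, and $2\arctan\lambda_1=\min\{\theta,\pi/2\}$.

For Corollary~\ref{cor:Hinf}, put $\kappa:=1/(\gamma^2-1)$. Choose distinct $\lambda_j<\sqrt{\gamma^2-1}$ with $2\sum_j\arctan\lambda_j>\pi/2$, and let $n_j=3$. One value suffices when $\gamma>\sqrt2$. Take the plant from item 2) of Theorem~\ref{thm:low}, and replace $C$ by $C/\beta$. Remark~\ref{rem:Hinf} gives item~1). Neither rescaling $y$ and $w_y$ nor passing from $(u,y)$ to $z$ affects the existence of a controller with finite incremental gain. This gives item 2).
\end{IEEEproof}

\end{document}
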